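# Solving Optimal Experimental Design in Closed Form: Small-Noise Limits for Analytic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine where the optimal sensors go in Bayesian linear inverse problems when the total signal-to-noise ratio tends to infinity. The results hold in every dimension, for a class of analytic kernels that includes Gaussian, gravity and advection-diffusion kernels. We prove a pointwise Weyl law for the posterior variance, whose density $\rho(x)$ is the normalized volume of a convex body of local frequencies. When a fixed proportion of the mesh is selected, the solutions of the integer program converge to a multiple of $\rho$ (D-optimal design) or of $\sqrt\rho$ (A-optimal design for the observed field), capped by the mesh density. When sensors are placed freely, D-optimal and greedy designs converge to $\rho$, with or without noise. For Gaussian kernels on a rectangle, $\rho$ is the density of the Chebyshev points. We also obtain the exact asymptotics of the maximal information gain.

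*AMS Subject Classification:* 62K05, 65C60, 41A17, 32U35

## 1. Introduction

A basic task in experimental design is to choose, from a large set of candidate locations, those whose measurements say the most about an unknown function. We study this task in the setting of Yu and Anitescu [23, 24]. The parameter $u_0$ has a white-noise prior, and sensors observe the field

$$u(x)=\int_{\Omega_{\rm in}}f(x,y)u_0(y)\,dy,\qquad x\in X\subset\mathbb R^d, \tag{1.1}$$

with independent Gaussian errors of variance $\sigma^2$. Let $\Gamma(x,x')$ be the covariance of $u$, assumed continuous. Let $H$ be its complexified reproducing kernel Hilbert space, which is the range of (1.1).

A choice of weights $w$ on the candidates $x_1,\dots,x_n$ is described by the measure $\mu_w=n^{-1}\sum_iw_i\delta_{x_i}$, and the total signal-to-noise ratio is $\tau=n/\sigma^2$. For any finite measure $\mu$ on $X$, define an operator $T_\mu$ and a norm on $H$ by

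$$\langle T_\mu u,u\rangle_H=\int|u|^2d\mu,\qquad \|u\|_\mu^2=\int|u|^2d\mu+\tau^{-1}\|u\|_H^2 .$$

If $B_\mu(x,x')$ is the reproducing kernel of this norm, then $\tau^{-1}B_\mu$ is the posterior covariance of $u$, and

$$B_\mu(x):=B_\mu(x,x)=\sup\{|u(x)|^2:\|u\|_\mu\le1\}. \tag{1.2}$$

The design problem is the convex integer program

$$\min_w\ \phi(\mu_w)\qquad\text{s.t.}\quad w_i\in\{0,1\},\quad \sum_{i=1}^nw_i=n_0, \tag{1.3}$$

where $\phi$ is one of

$$\phi_D(\mu)=-\log\det(I+\tau T_\mu),\qquad \phi_A(\mu)=\int_XB_\mu(x)\,dx .$$

The first is the D-optimal criterion for $u_0$. The second is the A-optimal criterion for the field $u$.

Yu and Anitescu compress an analytic kernel by Chebyshev interpolation, solve the relaxed program numerically, and prove that sum-up rounding closes the integrality gap as $n\to\infty$. Their scaling of the prior keeps $\tau$ bounded. Optimality conditions for the relaxation are studied in [1]. These results compute or certify a design, but they do not say what it looks like. In this paper we answer that question for $\tau\to\infty$. This regime covers small noise, and it also covers mesh refinement with a fixed prior and fixed noise per sensor.

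Suppose that the candidates have density $v_0$ and that $n_0=\lfloor rn\rfloor$. We show that the solutions of (1.3) converge weakly to

$$\min\{v_0,\,c_r\rho\}\ \ \text{for }\phi_D,\qquad\qquad \min\{v_0,\,c_r\sqrt\rho\}\ \ \text{for }\phi_A. \tag{1.4}$$

In each case $c_r$ is chosen to make the total mass $r$. The probability density $\rho$ depends only on $X$ and on the analytic continuation of the kernel. For Gaussian kernels of any width on $X=[-1,1]^d$,

$$\rho(x)=\prod_{i=1}^d\frac1{\pi\sqrt{1-x_i^2}} . \tag{1.5}$$

Thus the Chebyshev points, which serve in [24] as a numerical tool, also describe the solution.

The closest earlier results concern polynomial regression. There the arcsine limit is classical [12], and D-optimal designs and Fekete points in several variables converge to the equilibrium measure [5, 6]. These theorems have no cap on the design, and the multivariate ones give weak limits. A capped design can exploit oscillations of the variance, so (1.4) needs a strong limit. For polynomials, pointwise limits of (1.2) are known on the line [20] and on special shapes such as balls, cubes and simplices (see [13]).

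For analytic kernels and function classes, eigenvalue and width asymptotics are given in [21, 2]. Arcsine designs for smooth Gaussian processes were proposed in [9], and approximate Fekete points for the Gaussian kernel were studied in [11]. We know of no earlier limit law for the optimal or greedy designs of these kernels.

Our contribution has three parts.

- We find the pointwise limit of the posterior variance (Theorem 3.4).
- We deduce (1.4), and show that rounding this explicit density is asymptotically optimal (Theorem 4.2).
- We prove that freely placed D-optimal and greedy sensors converge to $\rho$, and we find the maximal information gain with its sharp constant (Theorems 4.6 and 4.7).

We borrow several ideas. Comparison with a Paley–Wiener space comes from the theory of orthogonal polynomials [16]. The link between Bernstein inequalities, volumes of convex bodies and equilibrium densities comes from [3, 4, 7]. Counting concentrated functions is Landau's method [15].

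We define the class of kernels and the density $\rho$ in §2, and study the posterior variance in §3. The convergence of designs is proved in §4. In §5 we verify the assumptions for concrete problems and compute $\rho$, and in §6 we discuss what remains open.

## 2. Analytic Kernels and Local Frequencies

Throughout, $X$ is the closure of a bounded Lipschitz domain $X^\circ$, and $\partial X$ lies in the zero set of a nonzero polynomial. Rectangles, polytopes, balls and annuli are examples. We translate so that $0\in X$.

We write $\|\cdot\|_X$ for the maximum norm on $X$ and identify a density $v$ with the measure $v\,dx$. We write $\|\cdot\|_\tau$ for $\|\cdot\|_\mu$ when $\mu=dx$. The constants $C,c>0$ do not depend on $\tau$.

### 2.1 Assumptions on the Kernel

We compare $H$ with a family $\mathcal A_m$, $m>0$, of one of two types.

- **Type I.** $\mathcal A_m$ consists of the complex polynomials with exponents in $m\Sigma$. Here $\Sigma\subset[0,\infty)^d$ is a convex body that is closed under decreasing coordinates. The standard simplex gives total degree.
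- **Type II.** $\mathcal A_m$ consists of the holomorphic functions on $\mathcal D$ bounded by $e^m$. Here $\mathcal D\subset\mathbb C^d$ is a convex open set that contains $X$, is symmetric under conjugation, and has bounded imaginary parts.

In both cases $\mathcal A_m$ is convex and increases with $m$, and $\mathcal A_m\mathcal A_{m'}\subset\mathcal A_{m+m'}$. It is preserved by $g\mapsto\overline{g(\bar z)}$ and by scalars of modulus at most one.

We assume that there is a nondecreasing function $p=p(\tau)\to\infty$ with $p=O(\log\tau)$, and some $\nu>0$, such that $p(\tau^s)/p(\tau)\to s^\nu$ for all $s>0$. We further assume that for each $\epsilon>0$ there is $c>0$ such that, for large $\tau$:

**(A1)** If $\|u\|_\tau\le1$, there is $g\in\mathcal A_{(1+\epsilon)p}$ with $\|u-g\|_X\le e^{-cp}$.

**(A2)** If $g\in\mathcal A_{(1-\epsilon)p}$ and $\|g\|_X\le1$, there is $u\in H$ with $\|u-g\|_X\le e^{-cp}$ and $\|u\|_H^2\le\tau e^{-cp}$.

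In other words, the data resolve the field up to degree $p$. These assumptions are in force through §4, and we check them for specific kernels in §5.

**Claim 2.1.**

(a) *If $g\in\mathcal A_m$ and $\|g\|_X\le1$, then $|g(z)|\le\exp(Cm\operatorname{dist}(z,X)^{1/2})$ in a fixed complex neighborhood of $X$. For $x$ in a compact subset of $X^\circ$ and small $y$, we have $|g(x+iy)|\le e^{Cm|y|}$.*

(b) *If $\|u\|_\tau\le1$ and $\tau$ is large, then $u$ is within $e^{-cp}$ on $X$ of a polynomial of degree at most $Cp$. Moreover,*
$$\|u\|_X\le Cp^d,\qquad |u(x)-u(x')|\le Cp^{d+2}|x-x'|+2e^{-cp}.$$

*Proof.* Each point of $X$ lies in a parallelotope inside $X$ that is congruent to a fixed one. Each interior point is the center of a cube inside $X$. For polynomials, (a) follows by applying Bernstein's bound $|q(z)|\le|z+\sqrt{z^2-1}|^{\deg q}\|q\|_{[-1,1]}$ in each coordinate.

For Type II we use the Bernstein–Walsh theorem [18] in the following form. On a compact convex subset of $\mathcal D$, a bounded holomorphic $g$ is within $Ce^{-ck}\sup_{\mathcal D}|g|$ of a polynomial of degree $k$. Hence, for large $j$, the power $g^j$ is within $1$ of a polynomial of degree $Cjm$ near $X$. Taking $j$-th roots and letting $j\to\infty$ gives (a).

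The same theorem and (A1) give the polynomial $q$ in (b), and $\|q\|_{L^2(X)}\le2$. By (a) and Cauchy's estimate, $q$ has Lipschitz constant $Cp^2\|q\|_X$ on $X$. Thus $|q|\ge\|q\|_X/2$ on a set of measure $cp^{-2d}$, which gives $\|q\|_X\le Cp^d$. ∎

### 2.2 The Frequency Body

Call $g\in\mathcal A_m$ a *peak function* at $x\in X^\circ$ if $g(x)=\|g\|_X=1$. Since $|g|$ is maximal at $x$, we have $\nabla g(x)=im\xi$ with $\xi\in\mathbb R^d$. We call $\xi$ the *frequency* of $g$.

Let $K(x)$ be the closure of the set of all such frequencies, over all $m$. Define

$$\ell_x(y)=\sup_{\xi\in K(x)}\xi\cdot y,\qquad V(z)=\sup\Big\{\frac{\log|g(z)|}m:\ m>0,\ g\in\mathcal A_m,\ \|g\|_X\le1\Big\}.$$

The next claim is the key step. It says that peak functions already have the fastest possible growth away from the real domain.

**Claim 2.2.** *The set $K(x)$ is compact, convex and symmetric. It contains a ball about $0$ of fixed radius, and it depends continuously on $x\in X^\circ$. Uniformly for $x$ in compact subsets of $X^\circ$,*
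$$V(x+iy)\le\ell_x(y)+o(|y|)\qquad\text{as }y\to0. \tag{2.1}$$
*Moreover, $\ell_x(y)=\lim_{t\downarrow0}V(x+ity)/t$.*

*Proof.* Products of powers of peak functions give convexity, and conjugation gives symmetry. A peak function satisfies $m^{-1}\log|g(x+ity)|=-t\,\xi\cdot y+O(t^2)$. Hence $\ell_x(y)\le\liminf_{t\downarrow 0} V(x+ity)/t$, and $K$ is locally bounded by Claim 2.1(a). The last assertion will therefore follow from (2.1).

For Type I let $\pi_x(z)=1-(z-x)\cdot(z-x)/R^2$, with $R>\operatorname{diam}X$. For Type II let $\pi_x(z)=e^{-(z-x)\cdot(z-x)}$. Then $\pi_x\in\mathcal A_C$, and $0<\pi_x(z)\le e^{-c|z-x|^2}$ on $X$. For all small $\xi$, the function $(1+i\xi\cdot(z-x))\pi_x(z)$ is a peak function in a fixed class $\mathcal A_C$. So $K(x)$ contains a fixed ball.

*Moving a function.* Fix a compact set $X'\subset X^\circ$ and a small $\epsilon>0$, less than half the distance from $X'$ to $\partial X$. Let $g\in\mathcal A_m$ with $\|g\|_X\le1$. Replacing $g$ by a power, we may assume $m\ge1/\epsilon$. For $x\in X'$, $0<\eta<\epsilon$ and $\zeta\in\mathbb C^d$ with $|\zeta-x|\le c_1\eta$, put

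$$G(z)=g\big(\zeta+(1-\eta)(z-x)\big)\,\pi_x(z)^{\lceil\epsilon m\rceil}. \tag{2.2}$$

The argument of $g$ equals $(1-\eta)z+\eta\,(x+(\zeta-x)/\eta)$. For Type II, this map sends $\mathcal D$ into itself when $c_1\le1$ is small. For Type I, it only decreases exponents. In both cases $G\in\mathcal A_{(1+C\epsilon)m}$.

By Claim 2.1(a), $|G(z)|\le\exp(m(C\sqrt\eta-c\epsilon|z-x|^2))$ on $X$. We fix $\eta$, depending on $\epsilon$ but not on $g$, so that

$$|G(z)|\le1\qquad\text{for } z\in X,\ |z-x|\ge\epsilon. \tag{2.3}$$

If $\zeta$ is real and $|z-x|\le\epsilon$, the argument of $g$ lies in $X$. So $\|G\|_X\le1$ whenever $\zeta$ is real.

*Continuity.* Suppose $g$ peaks at a real point $\zeta$ with frequency $\xi$. Then $G$ peaks at $x$ with frequency $(1-\eta)\xi/(1+C\epsilon)$. Thus $\frac{1-\eta}{1+C\epsilon}K(\zeta)\subset K(x)$ for $|\zeta-x|\le c_1\eta$. Exchanging the two points proves continuity.

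*Growth.* Take $\zeta=x+ity$ with $|y|=1$ and $0\le t\le c_1\eta$. Write $G_t$ for (2.2), and put $M(t)=\log\|G_t\|_X$. Then $M(0)\le0$.

Suppose $M(t)>0$. By (2.3), every maximum point $z$ of $|G_t|$ satisfies $|z-x|<\epsilon$. Also, $G_t/G_t(z)$ is a peak function at $z$ in $\mathcal A_{(1+C\epsilon)m}$. Because $\pi_x$ is real on $X$,

$$\partial_t\log|G_t(z)|=-\frac{y\cdot\operatorname{Im}\nabla\log G_t(z)}{1-\eta}\le m\,\frac{1+C\epsilon}{1-\eta}\max_{|z'-x|\le\epsilon}\ell_{z'}(y)=:mL .$$

So the right derivative of $M$ is at most $mL$ wherever $M>0$, and $M(t)\le mLt$. Since $G_t(x)=g(x+ity)$, we get $V(x+ity)\le Lt$ for $t\le c_1\eta$. By continuity of $K$, we have $L\to\ell_x(y)$ uniformly as $\epsilon\to0$. This proves (2.1). ∎

## 3. A Weyl Law for the Posterior Variance

Call $v$ a *weight* if it is continuous on $X^\circ$ and lies between two positive constants. In this section we show that, near $x$, the posterior behaves like that of a signal whose spectrum is confined to $pK(x)$.

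### 3.1 Bounds in the Interior

**Claim 3.1.** *Fix a compact set $X'\subset X^\circ$ and small $\epsilon,\delta>0$. For large $\tau$, all $x\in X'$ and all $u$ with $\|u\|_\tau\le1$,*
$$|u(x)|^2\le\frac{p^d\,(|K(x)|+\epsilon)}{(2\pi)^d}\int_{|x'-x|<\delta}|u|^2\,dx'+1 .$$

*Proof.* Fix a small $\eta>0$. By (A1), Claim 2.1(b) and Claim 2.2, after decreasing $\delta$ there is a holomorphic $g$ with $\|u-g\|_X\le e^{-cp}$ and

$$|g(x'+iy)|\le Cp^d\,e^{p(\ell_x(y)+\eta|y|)}\qquad\text{for }|x'-x|\le2\delta,\ |y|\le2\delta. \tag{3.1}$$

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ for $|x'-x|\le\delta/2$ and to $0$ for $|x'-x|\ge\delta$. Let $\chi_1$ be the same cutoff with the radii halved. Put

$$G(x')=\chi(x')\,e^{-p(x'-x)\cdot(x'-x)}g(x'),\qquad \hat G(\xi)=\int G(x')e^{-i\xi\cdot x'}dx'.$$

Let $K^+$ be the closed $2\eta$-neighborhood of $K(x)$. If $\xi\notin pK^+$, there is a unit vector $y$ with $\xi\cdot y\ge p(\ell_x(y)+2\eta)$. Apply Cauchy's theorem on the lines parallel to $y$, moving $x'$ to $x'-is\chi_1(x')y$ with $s=\min\{\delta,\eta/2\}$. By (3.1), the new integrand is at most

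$$Cp^d\exp\big(-p\,[\,|x'-x|^2+s\eta\chi_1-s^2\chi_1^2\,]\big)\le e^{-cp}.$$

So $|\hat G|\le Ce^{-cp}$ outside $pK^+$. By (3.1) and Cauchy's estimates, the derivatives of $G$ of order $d+1$ are at most $p^C$. Hence also $|\hat G(\xi)|\le p^C|\xi|^{-d-1}$. Together, these bounds make the integral of $|\hat G|$ outside $pK^+$ exponentially small.

Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's theorem now give

$$|g(x)|=|G(x)|\le(2\pi)^{-d/2}\,|pK^+|^{1/2}\,\|G\|_{L^2}+e^{-cp}.$$

Since $|G|\le|g|$, the claim follows once $\eta$ is small. ∎

**Claim 3.2.** *For every weight $v$ and every $x\in X^\circ$,*
$$\liminf_{\tau\to\infty}\ p^{-d}\,v(x)B_v(x)\ge(2\pi)^{-d}|K(x)| .$$

*Proof.* Fix $\epsilon>0$ and a small $\kappa>0$. For Type II let $S(t)=\sin(\kappa pt)/(\kappa pt)$. For Type I let $S$ be the polynomial $\sin(k\arcsin(t/R))/(kt/R)$, where $k$ is an odd integer nearest to $\kappa Rp$.

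In both cases $|S(t)|\le\min\{1,2/(\kappa p|t|)\}$ for $|t|\le R$, and $S(t/p)\to\sin(\kappa t)/(\kappa t)$. For small $\kappa$, the product $\prod_iS(z_i-x_i)$ lies in $\mathcal A_{\epsilon p}$.

Pack $(1-2\epsilon)K(x)$ with $J$ disjoint axis-parallel cubes of side $2\kappa$. Call their union $E$ and their centers $(1-2\epsilon)\xi_j$. Suppose first that each $\xi_j$ is the frequency of a peak function $g_j\in\mathcal A_{m_j}$ at $x$. Then

$$g(z)=\prod_{i=1}^dS(z_i-x_i)\cdot\frac1J\sum_{j=1}^Jg_j(z)^{\lfloor(1-2\epsilon)p/m_j\rfloor}$$

lies in $\mathcal A_{(1-\epsilon)p}$, and $g(x)=\|g\|_X=1$. For each $t\in\mathbb R^d$,

$$g(x+t/p)\to\frac1{|E|}\int_Ee^{i\xi\cdot t}\,d\xi .$$

The bound on $S$ allows dominated convergence, so $p^d\int|g|^2v\to(2\pi)^dv(x)/|E|$.

In general, we replace the $\xi_j$ by arbitrarily close frequencies of peak functions. This changes the last limit by an arbitrarily small amount.

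By (A2), there is $u\in H$ with $u(x)\to1$ and $\|u\|_v^2\le\int|g|^2v+Ce^{-cp}$. Insert $u/\|u\|_v$ in (1.2). Then let $\kappa\to0$, so that the cubes fill $(1-2\epsilon)K(x)$, and finally let $\epsilon\to0$. ∎

### 3.2 The Boundary Layer and the Limit

Let $P\ne0$ be a polynomial that vanishes on $\partial X$, and put $X_\delta=\{x\in X:|P(x)|<\delta\}$. Then $X\setminus X_\delta$ is a compact subset of $X^\circ$.

**Claim 3.3.** *For every weight $v$ and all small $\delta$,*
$$\limsup_{\tau\to\infty}\ p^{-d}\int_{X_\delta}B_v\,dx\le C/\log(1/\delta).$$

*Proof.* Let $(q_j)$ be any orthonormal basis, in $L^2(X)$, of the polynomials of degree at most $k=\lceil Cp\rceil$. By (1.2) and Claim 2.1(b), $B_v\le C\sum_j|q_j|^2+1$.

For an integer $m\le k$, the multiples of $P^m$ form a subspace of codimension at most $Cmk^{d-1}$. Choose the basis so that part of it spans this subspace.

Suppose $q_j=P^mq$. On a fixed cube in $X$ where $|P|\ge c$, we have $|q|\le C^k$. Bernstein's bound then gives $\|q\|_X\le C^k$, with a larger $C$. Hence $|q_j|\le C^k\delta^m\le e^{-k}$ on $X_\delta$, if $m=\lceil C'k/\log(1/\delta)\rceil$ with $C'$ large. Each of the other basis functions contributes at most $1$ to $\int_{X_\delta}\sum_j|q_j|^2$. ∎

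By Claims 3.2 and 3.3 and Fatou's lemma, $|K(x)|$ is integrable on $X$. We define

$$\rho(x)=\frac{|K(x)|}{\int_X|K(x')|\,dx'},\qquad N=N(\tau)=\frac{p(\tau)^d}{(2\pi)^d}\int_X|K(x)|\,dx . \tag{3.2}$$

The density $\rho$ is continuous on $X^\circ$ and bounded below by a positive constant.

**Theorem 3.4.** *For every weight $v$, as $\tau\to\infty$,*
$$B_v/N\to\rho/v\qquad\text{pointwise on }X^\circ\text{ and in }L^1(X). \tag{3.3}$$
*The upper bound $B_v/N\le\rho/v+o(1)$ is uniform on compact subsets of $X^\circ$. For all $x\in X^\circ$ and $\delta>0$,*
$$\int_{|x'-x|<\delta}|B_v(x,x')|^2v(x')\,dx'=(1-o(1))\,B_v(x). \tag{3.4}$$

*Proof.* The function $u=B_v(\cdot,x)/B_v(x)^{1/2}$ satisfies $\|u\|_v=1$ and $|u(x)|^2=B_v(x)$. In particular $\|u\|_\tau\le C$. Claim 3.1 and the continuity of $v$ give, for every $\epsilon>0$ and large $\tau$,

$$B_v(x)\le N\Big(\frac{\rho(x)}{v(x)}+\epsilon\Big)\int_{|x'-x|<\delta}|u|^2v\,dx'+C .$$

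The integral is at most $1$, which proves the upper bound. Comparison with Claim 3.2 gives pointwise convergence. It also forces the integral to tend to $1$, which is (3.4). Convergence in $L^1$ follows from bounded convergence on $X\setminus X_\delta$ and Claim 3.3. ∎

*Remark 1.* The same proofs apply when $(H,\|\cdot\|_v)$ is replaced by the polynomials of total degree $p$ with the $L^2(v)$ norm. Claims 3.1 and 3.2 do not use $P$, so they give the pointwise asymptotics of the Christoffel function inside every bounded Lipschitz domain. For our sets $X$, comparison with the weak limit in [5] shows that, for total degree, $\rho\,dx$ is the pluripotential equilibrium measure of $X$. In this case $N=p^d/d!$, because $\int B_vv$ is the dimension of the polynomial space.

## 4. Limit Analysis - Convergence of Optimal Designs

Both criteria are convex in $\mu$. Their gradients are $-B_\mu(x)$ for $\phi_D$ and $-Q_\mu(x)$ for $\phi_A$, where

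$$Q_\mu(x)=\int_X|B_\mu(x,x')|^2dx' .$$

For a weight $v$ we have $\int|B_v(x,\cdot)|^2v\le B_v(x)$, so $Q_v\le CB_v$. Theorem 3.4 then gives

$$Q_v/N\to\rho/v^2\qquad\text{in }L^1(X). \tag{4.1}$$

Integrating the gradient of $\phi_D$ along $1+t(v-1)$, and using (3.3), we also get

$$\phi_D(v)=\phi_D(1)-N\!\int\!\rho\log v+o(N),\qquad \phi_A(v)=N\!\int\!\rho/v+o(N). \tag{4.2}$$

### 4.1 A Fixed Proportion of the Mesh

Let $v_0$ be a positive continuous probability density on $X$. We assume that $X$ is partitioned into cells $C_i\ni x_i$ of diameter at most $h$, with $\int_{C_i}v_0=1/n$. The uniform mesh on a rectangle is the main example. Fix $r\in(0,1)$, put $n_0=\lfloor rn\rfloor$, and assume

$$\tau\to\infty,\qquad h\,p^{4d+4}\to0. \tag{4.3}$$

Since $p=O(\log\tau)$, this holds when $\sigma$ is fixed and $h=O(n^{-1/d})$.

Suppose $Q(x)=\sup_{u\in\mathcal U}|u(x)|^2$, where $\|u\|_\tau\le C$ for all $u\in\mathcal U$. By Claim 2.1(b),

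$$|Q|\le Cp^{2d},\qquad |Q(x)-Q(x')|\le Cp^{2d+2}|x-x'|+o(1). \tag{4.4}$$

This applies to $B_v$ by (1.2). It applies to $Q_v$ if we let $\mathcal U$ consist of the functions $\int B_v(\cdot,x')\psi(x')\,dx'$ with $\|\psi\|_{L^2}\le1$.

**Claim 4.1.** *Let $v\le v_0$ be a weight of mass $r$, and let $w$ be its sum-up rounding (Appendix A). Then $w$ is feasible for (1.3), and $\phi(\mu_w)=\phi(v)+o(N)$ for both criteria.*

*Proof.* Appendix A shows that $w$ is feasible and that $\int Q\,d(\mu_w-v)\to0$, uniformly over all $Q$ satisfying (4.4). Taking $Q=|u|^2$ gives $\|u\|_{\mu_w}=(1+o(1))\|u\|_v$, uniformly in $u$. Hence $B_{\mu_w}=(1+o(1))B_v$, which proves the claim for $\phi_A$.

It also shows that $B_{\mu_w}$ satisfies (4.4). By convexity, $\phi_D(v)-\phi_D(\mu_w)$ lies between $\int B_{\mu_w}\,d(\mu_w-v)$ and $\int B_v\,d(\mu_w-v)$. Both tend to zero. ∎

**Theorem 4.2.** *Assume (4.3). Let $\phi$ be $\phi_D$ or $\phi_A$, and let $v_*$ be the corresponding density in (1.4).*

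(a) *The optimal values of (1.3) and of its relaxation are $\phi(v_*)+o(N)$. The sum-up rounding of $v_*$ attains this value.*

(b) *If $w$ is feasible, binary or relaxed, and $\phi(\mu_w)\le\phi(v_*)+o(N)$, then $\mu_w$ converges weakly to $v_*\,dx$. In particular, this holds for the exact solutions of (1.3).*

*Proof.* For $\phi_D$, put $J=(\phi_D-\phi_D(1))/N$ and $\omega(s)=-\log s$. For $\phi_A$, put $J=\phi_A/N$ and $\omega(s)=1/s$. By (4.2), $J(v)\to\int\rho\,\omega(v)$ for every weight $v$. Note that $v_*$ is a weight.

Take any feasible sequence $w$, and let $\tilde w=w_iv_0$ on $C_i$. Along a subsequence, $\tilde w$ converges weak-* in $L^\infty$ to some $\bar v$ with $0\le\bar v\le v_0$ and $\int\bar v=r$. The measures $\mu_w$ have the same limit.

We bound $J(\mu_w)$ from below by the tangent of $J$ at a weight $v$. By (4.3) and (4.4), we may replace $\mu_w$ by $\tilde w$ in the linear term. The gradients converge in $L^1$ by (3.3) and (4.1). Therefore

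$$\liminf J(\mu_w)\ge L(v):=\int\rho\,\big[\omega(v)+\omega'(v)(\bar v-v)\big]\,dx . \tag{4.5}$$

By (1.4), the function $-\rho\,\omega'(v_*)$ equals a constant on $\{v_*<v_0\}$. On $\{v_*=v_0\}$ it is at least this constant, and there $\bar v\le v_*$. Since $\bar v$ and $v_*$ have the same mass, it follows that $L(v_*)\ge\int\rho\,\omega(v_*)$. Together with Claim 4.1, this proves (a).

Under the hypothesis of (b), inequality (4.5) gives $L(v)\le\int\rho\,\omega(v_*)\le L(v_*)$ for every weight $v$. So for each continuous $\psi$ on $X$, the derivative of $L(v_*e^{t\psi})$ vanishes at $t=0$:

$$\int\rho\,\omega''(v_*)\,v_*\,\psi\,(\bar v-v_*)\,dx=0 .$$

Since $\rho\,\omega''(v_*)v_*>0$, we conclude that $\bar v=v_*$. ∎

### 4.2 Freely Placed Sensors

Now $n_0$ sensors may be placed anywhere in $X$, with repetitions allowed. In the rest of this section we describe them by the probability measure $\mu=n_0^{-1}\sum_i\delta_{x_i}$. With noise variance $\sigma^2$, this corresponds to $\tau=n_0/\sigma^2$.

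Let $\lambda_j(\mu)$ be the eigenvalues of $T_\mu$ in decreasing order, and let $\lambda_j=\lambda_j(dx)$. Put

$$N_\mu(\tau)=\int B_\mu\,d\mu=\sum_j\frac{\tau\lambda_j(\mu)}{1+\tau\lambda_j(\mu)},\qquad\text{so that}\qquad -\phi_D(\mu)=\int_0^\tau N_\mu(t)\,\frac{dt}t. \tag{4.6}$$

**Claim 4.3.**

(a) *Let $U\subset X^\circ$ be open. Relative to $\|u\|_\tau^2$, the form $\int_U|u|^2$ has $N\int_U\rho+o(N)$ eigenvalues that are at least $1/2$. In particular, $\#\{j:\lambda_j\ge1/\tau\}\sim N$.*

(b) *Uniformly over probability measures $\mu$, we have $N_\mu(\tau)\le(1+o(1))N$.*

*Proof.* The eigenvalues $\theta_j$ in (a) lie in $[0,1]$. By Theorem 3.4, both $\sum\theta_j=\int_UB_1$ and $\sum\theta_j^2=\iint_{U\times U}|B_1|^2$ equal $N\int_U\rho+o(N)$. The count differs from $\sum\theta_j$ by at most $2\sum\theta_j(1-\theta_j)=o(N)$. Taking $U=X^\circ$ gives the second statement.

For (b), apply Claim 2.1(b) with $\tau=1/\lambda_j$ on the orthogonal complement of the first $j-1$ eigenfunctions. The min-max principle gives $\lambda_j(\mu)\le C\lambda_j\log^{2d}(2+1/\lambda_j)$. Hence

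$$\#\{j:\lambda_j(\mu)\ge1/t\}\le\#\{j:\lambda_j\ge t^{-1-o(1)}\}=(1+o(1))N(t).$$

Now $N_\mu(\tau)$ is the average of the left side against the probability density $\tau/(t+\tau)^2$ on $t>0$. For $s>1$, the range $t\le\tau^s$ contributes at most $(s^{\nu d}+o(1))N$. The remaining range contributes $o(1)$, since $N(t)=O(\log^dt)$. Let $s\downarrow1$. ∎

**Claim 4.4.** *Let $U\Subset U'\Subset X^\circ$ be open, and let $\tau'=\tau^s$ with $0<s<1$. For large $\tau$ there is $\psi:X\to[0,1]$, with $\psi\ge1-e^{-cp}$ on $U$ and $\psi\le e^{-cp}$ outside $U'$, that has the following property. For each $u$ with $\|u\|_{\tau'}\le1$ there is $\tilde u\in H$ such that*
$$\|\tilde u-\psi u\|_X\le e^{-cp},\qquad\|\tilde u\|_H^2\le\tau e^{-cp}.$$

*Proof.* Choose $\epsilon>0$ with $(1+\epsilon)s^\nu+\epsilon<1-\epsilon$. By the Weierstrass theorem there is a fixed $q\in\mathcal A_C$ with $0\le q\le1$ on $X$, $q\ge3/4$ on $U$ and $q\le1/4$ outside $U'$. For Type II, we take $q$ to be a polynomial times $e^{-z\cdot z}$. Put

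$$\psi=\sum_{j>k/2}\binom kjq^j(1-q)^{k-j},\qquad k=\lceil\kappa p\rceil .$$

For small $\kappa$ we have $\psi\in\mathcal A_{\epsilon p}$, and Hoeffding's inequality gives the stated bounds on $\psi$. Let $g$ approximate $u$ as in (A1) at level $\tau'$. Then (A2) at level $\tau$ applies to $\psi g/(Cp^d)$. The factor $Cp^d$ is absorbed by decreasing $c$. ∎

**Claim 4.5.** *If probability measures $\mu$ satisfy $\|B_\mu\|_X\le(1+o(1))N$ as $\tau\to\infty$, then they converge weakly to $\rho\,dx$.*

*Proof.* Take $U,U',s$ as in Claim 4.4, and let $B'$ be the kernel $B_1$ at level $\tau'$. For $x\in U$, apply Claim 4.4 to a multiple of $u=B'(\cdot,x)$, noting that $\|u\|_{\tau'}\le Cp^d$. The inequality $|\tilde u(x)|^2\le B_\mu(x)\|\tilde u\|_\mu^2$ becomes

$$B'(x)^2\le(1+o(1))\,N\int_{U'}|B'(x',x)|^2\,d\mu(x')+o(1).$$

Integrate over $x\in U$, and use $\int_X|B'(x',x)|^2dx\le B'(x')$. Since $N(\tau')/N\to s^{\nu d}$, Theorem 3.4 shows that every weak limit $\mu_\infty$ satisfies

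$$s^{\nu d}\int_U\rho^2\,dx\le\int_{\overline{U'}}\rho\,d\mu_\infty .$$

As $s$, $U$ and $U'$ are arbitrary, $\mu_\infty\ge\rho\,dx$. Both are probability measures, so they are equal. ∎

The *greedy design* adds one sensor at a time, at a point of largest posterior variance. Let $\gamma(n_0)$ be the maximal information gain, that is, the maximum of $-\phi_D/2$ over designs with $n_0$ sensors.

**Theorem 4.6.** *Fix $\sigma>0$ and let $n_0\to\infty$. The D-optimal designs and the greedy designs both converge weakly to $\rho\,dx$. Moreover,*
$$\gamma(n_0)\sim\frac12\int_2^{n_0}N(t)\,\frac{dt}t .$$

*Proof.* Let $\mu$ be D-optimal, and put $b=B_\mu/n_0$. By the exchange formula [10], moving sensor $i$ to $x$ multiplies $\det(I+\tau T_\mu)$ by

$$(1+b(x))(1-b(x_i))+|b(x,x_i)|^2 .$$

This factor is at most $1$, so $b(x)\le b(x_i)/(1-b(x_i))$. Since $\sum_ib(x_i)=N_\mu$, some $i$ has $b(x_i)\le N_\mu/n_0$. By Claim 4.3(b) and $N=o(n_0)$, we get $\|B_\mu\|_X\le(1+o(1))N$. Appendix B proves the same bound for the greedy design. In both cases Claim 4.5 applies.

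The upper bound on $\gamma$ follows from (4.6) and Claim 4.3(b). For the lower bound, let $v=1/|X|$. Convexity gives $\phi_D(\mu)\le\phi_D(v)+\|B_\mu\|_X$. By (3.3), $N_v(t)\sim N(t)$, so $-\phi_D(v)\sim\int_2^{n_0}N(t)\,dt/t$. This integral is at least $cN\log n_0$, so the term $\|B_\mu\|_X$ is negligible. ∎

### 4.3 Noise-free Measurements

When $\sigma=0$, the analogue of D-optimal design is to maximize $\det\Gamma_S$, where $\Gamma_S$ is the covariance matrix of a set $S$ of $n_0$ points. The greedy design is then the P-greedy algorithm of kernel interpolation [8].

**Theorem 4.7.** *As $n_0\to\infty$, the empirical measures of the maximizers of $\det\Gamma_S$ converge weakly to $\rho\,dx$. So do those of the noise-free greedy designs.*

*Proof.* After $j-1$ exact measurements, the integral of the conditional variance is the trace of $T_{dx}$ compressed to a subspace of codimension at most $j-1$. This trace is at least $\lambda_j$. Since $\det\Gamma_S$ is a product of conditional variances, the greedy design satisfies $\det\Gamma_S\ge\prod_{j\le n_0}(\lambda_j/|X|)$. Every maximizer then satisfies it too.

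Let $\mu$ be the empirical measure of $S$, and choose $\tau=1/\lambda_{n_0}$. Then $N\sim n_0$ by Claim 4.3(a), and

$$-\phi_D(\mu)\ge\sum_{j\le n_0}\log(\tau\lambda_j)-Cn_0\log n_0,\qquad -\phi_D(1)\le\sum_{j\le n_0}\log(\tau\lambda_j)+CN .$$

Let $A$ be the operator that represents $\|u\|_\mu^2$ relative to $\|u\|_\tau^2$. Subtracting the two bounds gives

$$\log\det A=\phi_D(1)-\phi_D(\mu)\ge-CN\log p. \tag{4.7}$$

If $u$ vanishes on $S$, then $\|u\|_\mu\le\|u\|_\tau$. So at most $n_0$ eigenvalues of $A$ exceed $1$, and each is at most $Cp^{2d}$ by Claim 2.1(b). By (4.7), for each fixed $c>0$ only $o(N)$ eigenvalues can be smaller than $e^{-cp}$.

Take $U,U',s$ as in Claim 4.4. By Claim 4.3(a), there is a space $W$ of dimension $s^{\nu d}N\int_U\rho+o(N)$ on which $\int_U|u|^2\ge\frac12\|u\|_{\tau'}^2$. Define $u\mapsto\tilde u$ on an orthonormal basis of $W$ by Claim 4.4, and extend it linearly. This increases the errors only by a power of $p$.

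Suppose $u\in W$ vanishes on $S\cap U'$ and $\|u\|_{\tau'}=1$. Then $\|\tilde u\|_\tau^2\ge1/4$ and $\|\tilde u\|_\mu^2\le e^{-cp}$. So $A$ has at least $\dim W-\#(S\cap U')$ exponentially small eigenvalues, and this number must be at most $o(N)$. Therefore

$$\liminf\mu(U')\ge s^{\nu d}\int_U\rho\,dx .$$

As in Claim 4.5, every weak limit dominates $\rho\,dx$, and so equals it. ∎

## 5. Gaussian, Gravity and Advection-diffusion Problems

### 5.1 Gaussian Kernels and the Chebyshev Density

**Claim 5.1.** *For every kernel of Type I on $X=[-1,1]^d$, the density $\rho$ is given by (1.5).*

*Proof.* Let $g\in\mathcal A_m$ with $\|g\|_X\le1$. Its tensor Chebyshev expansion has indices in $m\Sigma$ and coefficients bounded by $2^d$. Applying this to high powers of $g$ gives

$$V(z)\le\max_{k\in\Sigma}\sum_ik_i\log\Big|z_i+\sqrt{z_i^2-1}\Big| .$$

Products of Chebyshev polynomials give the reverse inequality. By Claim 2.2,

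$$K(x)=\Big\{\xi:\big(|\xi_i|\sqrt{1-x_i^2}\big)_{i=1}^d\in\Sigma\Big\},$$

and this set has volume $2^d|\Sigma|\prod_i(1-x_i^2)^{-1/2}$. ∎

Multiplying $H$ by a positive function that is analytic near the convex hull of $X$ preserves Type I. Indeed, the function and its reciprocal are within $e^{-cp}$ of polynomials of degree $\epsilon p$.

**Claim 5.2.** *Let $\Gamma$ be stationary, with a spectral density $\hat\Gamma$ such that $ce^{-C|\xi|^\beta}\le\hat\Gamma(\xi)\le Ce^{-c|\xi|^\beta}$ for some $\beta>1$. Then (A1) and (A2) hold for total degree, with*
$$(1-1/\beta)\,p\log p=\tfrac12\log\tau .$$
*The same is true, with $1/\beta$ replaced by $0$, for $f(x,y)=e^{-|x-y|^2/4t}$ when $\Omega_{\rm in}$ is a bounded rectangle.*

*Proof.* Up to a constant, $\|u\|_H^2=\int|\hat u|^2/\hat\Gamma$. By the Cauchy–Schwarz inequality, the Taylor remainder of $u$ of order $k$ on $X$ is at most

$$\frac{C^k}{k!}\Big(\int|\xi|^{2k}\hat\Gamma\Big)^{1/2}\|u\|_H\le C^kk^{-(1-1/\beta)k}\|u\|_H .$$

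Taking $k=\lfloor(1+\epsilon)p\rfloor$ gives (A1).

For (A2), let $g$ have degree at most $k=\lfloor(1-\epsilon)p\rfloor$, with $\|g\|_X\le1$. Its coefficients are at most $C^k$. Put $\Lambda=k^{1/\beta}$ and

$$u(x)=\int_{[-1,1]^d}e^{i\Lambda y\cdot x}q(y)\,dy .$$

Here $q$ is the polynomial of degree at most $2k$ with moments $\int y^jq=\partial^jg(0)/(i\Lambda)^{|j|}$ for $|j|\le2k$. Expansion in Legendre polynomials gives $\|q\|_{L^2}\le C^k(k/\Lambda)^k$. The Taylor polynomial of $u$ of degree $2k$ is $g$, so $\|u-g\|_X\le C^k(\Lambda/k)^k$. Finally, $\|u\|_H\le C^k(k/\Lambda)^k\le\tau^{(1-\epsilon/2)/2}$ for large $\tau$.

For the last kernel, after an analytic multiplier and up to an equivalent norm, $H$ consists of the functions $\int e^{x\cdot y/2t}q(y)\,dy$ with $q\in L^2$ of a centered rectangle. Both arguments then apply with a constant $\Lambda$ and real exponents. ∎

The case $\beta=2$ is the squared exponential covariance. By Remark 1, $N\sim(\log\tau/\log\log\tau)^d/d!$. Theorem 4.6 then gives, for every $X$ as in §2, every length scale and every noise level,

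$$\gamma(n_0)\sim\frac{(\log n_0)^{d+1}}{2\,(d+1)!\,(\log\log n_0)^d}.$$

The standard bound in Bayesian optimization is $O(\log^{d+1}n_0)$ [19]. The order above agrees with the covering numbers in [14]. On the unit ball, Remark 1 and [4] give $\rho\propto(1-|x|^2)^{-1/2}$.

Formula (4.2) also measures the cost of a space-filling layout. To match the D-optimal design of proportion $r$, an evenly spread design needs the proportion $\exp\int\rho\log(v_*/v_0)$. On a uniformly meshed cube, the ratio of this proportion to $r$ tends to $(4/\pi)^d$ as $r\to0$.

### 5.2 Kernels with Complex Singularities

**Claim 5.3.** *Let $\mathcal D$ be as in Type II. Suppose that*

- *for each $s<1$, every $u\in H$ extends holomorphically to $s\mathcal D$, with $\sup_{s\mathcal D}|u|\le C_s\|u\|_H$;*
- *for each $s>1$ and every bounded holomorphic $g$ on $s\mathcal D$, we have $\|e^{-z\cdot z}g\|_H\le C_s\sup_{s\mathcal D}|g|$.*

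*Then (A1) and (A2) hold with $p=\frac12\log\tau$.*

*Proof.* Let $k=\lceil\epsilon p/4\rceil$ and $s_j=1-\eta(1+j/k)$ for $0\le j\le k$. Interpolate $s\mapsto g(sz)$ at the nodes $s_j$, and evaluate the interpolant at $s=1$. This gives $Eg(z)=\sum_ja_jg(s_jz)$, with $\sum_j|a_j|\le(4e)^k$.

The operator $E$ enlarges the domain of $g$ by the factor $1/(1-\eta)$. By Hermite's error formula, $\|Eg-g\|_X\le(C\eta)^k\sup|g|$. Fix $\eta$ so small that $(C\eta)^k\le e^{-2p}$.

If $\|u\|_\tau\le1$, then $|u|\le Ce^p$ on $(1-\eta)\mathcal D$. So $Eu\in\mathcal A_{(1+\epsilon)p}$, which gives (A1).

For $g$ as in (A2), take

$$u=\big(1-(1-e^{-z\cdot z})^{\lceil\kappa p\rceil}\big)\,Eg .$$

This is exponentially close to $g$ on $X$. For small $\kappa$, it is $e^{-z\cdot z}$ times a function bounded by $e^{(1-\epsilon/4)p}$ on $\mathcal D/(1-\eta)$. This gives (A2). ∎

The claim does not require stationarity. It applies, for example, to the Bergman kernel of a bounded $\mathcal D$.

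It also applies to every stationary kernel whose spectral density is locally bounded away from zero and satisfies $\log\hat\Gamma(\xi)\sim-2b|\xi|$. In that case $\mathcal D=\{|\operatorname{Im}z|<b\}$. The first hypothesis follows from the Cauchy–Schwarz inequality, and the second from shifting the contour in the Fourier integral. This covers the inverse multiquadric covariances. It also covers the gravity kernel $f(x,y)=b\,(b^2+|x-y|^2)^{-(d+1)/2}$ with $\Omega_{\rm in}=\mathbb R^d$, where $b$ is the depth of the sources.

For $d=1$ and $X=[-1,1]$, the function $V$ is the bounded harmonic function on $\mathcal D\setminus X$ that equals $0$ on $X$ and $1$ on $\partial\mathcal D$. The maximum principle gives one inequality. Blaschke products whose zeros follow the Green equilibrium measure give the other (see [17]). The boundary conditions show that $(\partial_zV)^2$ is a multiple of $1/(\cosh(\pi z/b)-\cosh(\pi/b))$. Hence

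$$\rho(x)\propto\big(\cosh(\pi/b)-\cosh(\pi x/b)\big)^{-1/2}.$$

This tends to the uniform density for shallow sources ($b\to0$), and to the Chebyshev density for deep ones ($b\to\infty$).

### 5.3 Advection-diffusion Equation

Consider the equation behind the LIDAR example of [24],

$$u_t+\mathbf c\cdot\nabla u=\varkappa\,\Delta u\qquad\text{on }(0,\pi)^d,$$

with zero boundary values and a white-noise initial state. The sensors measure $u$ at one time $t>0$, in a closed rectangle $X=\prod_i[a_i,b_i]$ inside the domain. Up to an equivalent norm, $H$ consists of the functions

$$e^{\mathbf c\cdot x/2\varkappa}\sum_{k}\alpha_k\,e^{-\varkappa t|k|^2}\prod_i\sin(k_ix_i),\qquad\text{with squared norm }\sum_k|\alpha_k|^2 .$$

Change variables to $s_i=\cos x_i$. Then $\sin(k_ix_i)/\sin x_i$ is a polynomial of degree $k_i-1$, and the remaining factor is positive and analytic near the image of $X$. Let $\Sigma$ be the nonnegative part of the unit ball, and let $p^2=\log\tau/(2\varkappa t)$.

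Truncating the series at $|k|=(1+\epsilon)p$ gives (A1). A polynomial as in (A2) is at most $C^p$ on $[-1,1]^d$, so its norm is at most $C^pe^{\varkappa t((1-\epsilon)p+\sqrt d)^2}$. This gives (A2).

The D-optimal problem is invariant under the change of variables. Claim 5.1 therefore gives, in the original coordinates,

$$\rho(x)=\prod_{i=1}^d\frac{\sin x_i}{\pi\sqrt{(\cos a_i-\cos x_i)(\cos x_i-\cos b_i)}} .$$

The experiments in [24], which use beams at a fixed noise level, show designs that depend on the wind and the diffusivity. For point sensors and a single observation time, the limiting D-optimal design depends on neither.

## 6. Discussion

We have shown that, for the kernels above and a large signal-to-noise ratio, the integer program (1.3) has an explicit asymptotic solution. One density $\rho$ governs the posterior variance, the D- and A-optimal designs, and the greedy algorithms. When $\rho$ is known, an asymptotically optimal binary design takes one pass of sum-up rounding.

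The results have three limitations. First, we prove no rate of convergence. Since $p$ grows at most logarithmically in $\tau$, the limit may be approached slowly, and at moderate noise (1.4) is best used as a starting point for a solver such as that of [24]. Second, analyticity alone does not imply (A2), so not every analytic kernel is covered. Third, we do not treat sensors that return several measurements, such as LIDAR beams.

The main open problem is the A-optimal criterion for the parameter $u_0$ itself, which amounts to maximizing $N_\mu(\tau)$. By Theorem 3.4, all weights give the same value to leading order, so deciding between them requires a second term in the Weyl law.

## Appendix A. Sum-up Rounding of a Density

We use a variant of the two-level scheme in [23]. Divide $\mathbb R^d$ into cubes of side $\sqrt h$, and order the candidates so that those in the same cube are consecutive. For a density $0\le v\le v_0$ of mass $r$, put

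$$a_i=n\int_{C_i}v\in[0,1],\qquad w_i=\Big\lfloor\sum_{j\le i}a_j\Big\rfloor-\Big\lfloor\sum_{j<i}a_j\Big\rfloor .$$

Then $w$ is binary and $\sum_iw_i=\lfloor rn\rfloor$. Within each cube, the sums of the $w_i$ and of the $a_i$ differ by less than $1$. At most $Ch^{-d/2}$ cubes meet $X$, and $n\ge ch^{-d}$. So for every $Q$ satisfying (4.4),

$$\Big|\int Q\,d(\mu_w-v)\Big|\le Cp^{2d+2}\sqrt h+Cp^{2d}h^{d/2}+o(1),$$

which tends to zero by (4.3).

## Appendix B. The Greedy Design with Noise

We show that the greedy design $\mu_t$ with $t$ sensors satisfies $\|B_{\mu_t}\|_X\le(1+o(1))N$, where $\tau=t/\sigma^2$. The argument adapts the classical analysis of Wynn's algorithm [22] to a growing dimension.

Let $I(t)=-\phi_D(\mu_t)$, and let $I^*(t)$ be the maximum of $-\phi_D$ over all probability measures at the same $\tau$. The quantity $b_t=\|B_{\mu_t}\|_X/t$ is the largest posterior variance divided by $\sigma^2$. It is nonincreasing, and $I(t+1)-I(t)=\log(1+b_t)$. By (4.6) and Claim 4.3(b), $I^*(t)=t^{o(1)}$ and

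$$I^*(t')-I^*(t)\le(1+o(1))\,N\log(t'/t)\qquad\text{for }t\le t'\le2t. \tag{B.1}$$

Since $t\log(1+b_t)\le I^*(t)$, we have $b_t\to0$ and $\|B_{\mu_t}\|_X\le\tau^{o(1)}$.

Fix $s<1$. On the span of the eigenfunctions of $T_{dx}$ with $\lambda_j\ge\tau^{-s}$,

$$\tau^{-s}\|u\|_H^2\le|X|\,\|u\|_X^2\le\tau^{o(1)}\Big(\int|u|^2d\mu_t+\tau^{-1}\|u\|_H^2\Big).$$

So $\tau\lambda_j(\mu_t)\to\infty$ uniformly over these $j$. By Claim 4.3(a), and letting $s\uparrow1$, we get $N_{\mu_t}\ge(1-o(1))N$.

Put $\Delta_t=I^*(t)-I(t)\ge0$. Convexity gives $\Delta_t\le tb_t-N_{\mu_t}$. Together with (B.1), this yields, for large $t$,

$$\Delta_{t+1}\le\Delta_t+(1+o(1))\frac Nt-(1-o(1))\frac{\Delta_t+N}t\le\Big(1-\frac1{2t}\Big)\Delta_t+\frac{o(N)}t .$$

Since $N$ increases to infinity, it follows that $\Delta_t=o(N)$.

Finally, fix $0<\epsilon<1/2$ and let $t_1=\lfloor(1-\epsilon)t\rfloor$. The monotonicity of $b_t$ and (B.1) give

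$$\epsilon t\log(1+b_t)\le I(t)-I(t_1)\le\Big(\log\frac1{1-\epsilon}+o(1)\Big)N .$$

Letting $\epsilon\to0$, we obtain $tb_t\le(1+o(1))N$. ∎
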